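\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{How much can the levels of a unitary ensemble with a power law
density fluctuate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the number variance of a unitary invariant ensemble in terms of
its eigenvalue density, assumed smooth in the counting window. The
one-body potential is otherwise arbitrary and may depend on the matrix
size $N$. If the scaled density converges locally uniformly on $u>0$ to
$1/(\gamma u)$, the level compressibility is at most
$(\gamma/2\pi^2)[1+O(\gamma^{1/4}\ln\gamma^{-1})]$ as $\gamma\to0$. To
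leading order, therefore, no such ensemble fluctuates more than the
critical one, and any ensemble that reaches the bound has, after
averaging, the critical two-level correlations. For a limiting density
proportional to $u^{-1-\mu}$ with $\mu\ne0$, the variance is at most
logarithmic. For $|\mu|<1$ we construct $N$-dependent, non-even
potentials that have an explicit limiting kernel and show that these
bounds are asymptotically sharp. A discrete example shows that the first
bound fails if only the integrated density is prescribed.
\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large Gaussian random matrix is very rigid. In the
unitary case, a bulk window that holds $L$ levels on average has number
variance $\pi^{-2}\ln L+O(1)$ \cite{DM}. Weak confinement relaxes this
rigidity. For a potential that grows like $(2/\gamma)\ln^2|x|$ with small
$\gamma$, the unfolded two-level kernel is close to \cite{MCIN}
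\be\label{crit}
K^C(\zeta,\zeta')=\frac{\gamma}{2\pi}\,
\frac{\sin\pi(\zeta-\zeta')}{\sinh[\gamma(\zeta-\zeta')/2]} .
\ee
The variance is then linear, $\chi L$, with level compressibility
$\chi=\gamma/2\pi^2$ up to terms exponentially small in $1/\gamma$. A
nonzero compressibility is the signature of critical statistics
\cite{KM}. Canali and Kravtsov traced it to correlations between the
positive and negative halves of the spectrum \cite{CK}.

Muttalib and Ismail \cite{MI} examined the same potential in the scaling
$u=x/N^\alpha$, which Cizeau and Bouchaud (CB) had introduced for L\'evy
matrices \cite{CB}. For $\gamma\ll\pi^2$ they found the density
$1/(\gamma u)$ and the kernel
\be\label{MIk}
K^P(u,v)=\frac{\sin[(\pi/\gamma)\ln(u/v)]}{\pi(u-v)},
\ee
which unfolds to (\ref{crit}). They left open whether other power laws
have a limiting kernel. One would like to know how far their example can
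be improved. Can another potential with the same density produce larger
fluctuations? Can another power law be critical?

The available results concern particular potentials or classes of
potentials. Other powers of the logarithm have been studied numerically
\cite{CM}. Scaling limits are known for the Stieltjes--Wigert weight
\cite{F} and for some heavy-tailed matrix products \cite{KiM}.
Logarithmic variance bounds hold for the classical ensembles \cite{NV},
and mesoscopic variances can be computed when the orthogonal polynomials
have known asymptotics \cite{La}. For general weights, Breuer and Duits
proved variance and concentration bounds \cite{BD}, but these do not
determine a compressibility.

Here we assume nothing about the potential outside the window $[a,b]$,
and inside it we prescribe only the density $\sigma$. We show that the
Dyson--Mehta expression
\be\label{D}
\mathcal D(a,b)=\frac1{2\pi^2}\ln\big[(b-a)^2\sigma(a)\sigma(b)\big]
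\ee
is an upper bound on the variance when $\sigma=1/(\gamma u^{1+\mu})$ and
neither end of the window is depleted of levels. The error is bounded for
$\mu\ne0$. For $\mu=0$ and long windows, the relative error tends to zero
with $\gamma$. For $|\mu|<1$ the bound is attained to this accuracy. Both
questions thus have a negative answer, the first to leading order in
$\gamma$. The precise statements are in Sec.~IV.

The identities in Lemma~\ref{L1} belong to the classical theory of
Bernstein--Szeg\H o weights and de Branges spaces \cite{dB}. The idea of
bounding a weight from below by comparing two densities follows
M\'at\'e, Nevai and Totik \cite{MNT} and Simon \cite{S}. In spectral
language, Lemma~\ref{L2} says that a smooth density forces approximately
reflectionless behavior, in the sense used in \cite{R}. The main new step
is Lemma~\ref{L3}, which turns this into an upper bound on the
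correlations between the window and everything outside it.

\section{The model}

Let $dw$ be a positive measure on $\mathbb R$ with at least $N$ points in
its support and $\int(1+x^2)^{N-1}dw<\infty$. The levels have the joint
law
\be\label{jpd}
\text{const}\cdot\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N dw(x_i).
\ee
For $dw=e^{-V}dx$ they are the eigenvalues of a Hermitian matrix with
density proportional to $e^{-\operatorname{Tr}V}$. Let $p_j$ be the
orthonormal polynomials and $k(x,x')=\sum_{j<N}p_j(x)p_j(x')$. Where
$dw=w\,dx$, the two-level kernel is $K_N=k(x,x')\sqrt{w(x)w(x')}$ and the
density is $\sigma_N(x)=K_N(x,x)$. The number $n(I)$ of levels in a set
$I$ satisfies \cite{M}
\be\label{var}
\Var n(I)=\int_I\int_{\mathbb R\setminus I}k(x,x')^2\,dw(x')\,dw(x),
\qquad \int k(x,x')^2\,dw(x')=k(x,x).
\ee

Suppose that $dw$ is absolutely continuous on $[a,b]$. On this window we
use the coordinate
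\be\label{s}
s=\ln\frac{x-a}{b-x},\qquad \rho_N(s)=\sigma_N(x)\frac{dx}{ds}.
\ee
Our smoothness hypothesis is that, for some positive
$\rho\in C^2(\mathbb R)$, some $\Lambda\ge2$ and some $0\le\eta\le1/2$,
\be\label{hyp}
|\rho'|\le\Lambda\rho,\qquad|\rho''|\le\Lambda^2\rho,\qquad
|\rho_N/\rho-1|\le\eta .
\ee
The positive constants $C,c$ depend only on $\Lambda$ unless a subscript
indicates otherwise. They never depend on $N$ or $w$.

In the CB scaling we let $w$ depend on $N$ and express $\sigma_N$, $K_N$
and the windows in the variable $u=x/N^\alpha$. We say that a sequence of
ensembles \textit{has the power law} $(\mu,\gamma)$ if
\be\label{pl}
\sigma_N(u)\to\sigma(u)=\frac1{\gamma u^{1+\mu}}
\quad\text{locally uniformly on }(0,\infty).
\ee
For $0<a<b$ put $\ell=\ln(b/a)$ and $L=\int_a^b\sigma$. The
compressibility $\chi$ is the upper limit of
$L^{-1}\limsup_N\Var n[a,b]$ over windows with $L\to\infty$.

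In the coordinate (\ref{s}), the density $\sigma$ becomes
\be\label{rho}
\rho(s)=\frac{(b-a)\,e^s}{\gamma\,(1+e^s)^{1-\mu}(a+be^s)^{1+\mu}} .
\ee
Both $|(\ln\rho)'|$ and $|(\ln\rho)''|$ are at most $\max(1,|\mu|)$. So
(\ref{hyp}) holds with $\Lambda=2\max(1,|\mu|)$, and $\eta\to0$ as
$N\to\infty$. Up to factors bounded in terms of $\mu$, $\rho$ equals the
continuous function $\tilde\rho$ whose logarithm has slopes $1,-\mu,-1$
on $s<-\ell$, $-\ell<s<0$, $s>0$, and which takes the values
\[
\tilde\rho(-\ell)=(1-a/b)\,a\sigma(a),\qquad
\tilde\rho(0)=(1-a/b)\,b\sigma(b).
\]
We call the window \textit{admissible} if both values are at least $1$.
In that case $J=\{\tilde\rho\ge1\}$ is an interval of length
\be\label{J}
|J|=\ell+\ln\tilde\rho(-\ell)+\ln\tilde\rho(0)=2\pi^2\,\mathcal D(a,b).
\ee

\section{The two-level kernel}

\subsection{Identities valid for every weight}

Write $\varphi\wedge\psi=\varphi_1\psi_2-\varphi_2\psi_1$. The
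Christoffel--Darboux formula reads
\be\label{CD}
k(x,x')=\frac{\varphi(x)\wedge\varphi(x')}{\pi(x'-x)},\qquad
\varphi=\sqrt\pi\,\big(p_{N-1},\;xp_{N-1}-a_{N-1}p_{N-2}\big)^{T},
\ee
where $a_{N-1}=\int xp_{N-1}p_{N-2}\,dw$ and $p_{-1}=0$. It remains true
if $\varphi$ is replaced by $S\varphi$ with $S\in SL_2(\mathbb R)$. We
call each such choice a frame.

\begin{lemma}\label{L1}
(a) Let $E$ be a polynomial of degree $N$ with all its zeros in
$\im z<0$, and write $E=|E|e^{-i\theta}$ on $\mathbb R$. The weight
$|E|^{-2}dx$ has the kernel
$K_N=\sin[\theta(x)-\theta(x')]/[\pi(x-x')]$.

(b) For every weight, every frame and $\im z>0$,
\[
\Big|\int\frac{k(x,x)}{x-z}\Big(dw(x)-\frac{dx}{|\varphi(x)|^2}\Big)\Big|
\le\frac2{\im z}.
\]

(c) For every weight, every frame and $\im z>0$,
\[
\det\int\frac{\im z}{\pi|x-z|^2}\;2\varphi\varphi^T\,dw\le1 .
\]
\end{lemma}

\pf (a) Put $E^*(z)=\overline{E(\bar z)}$ and
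$k_E(x,z)=[E(x)E^*(z)-E^*(x)E(z)]/[2\pi i(z-x)]$. For $\deg p<N$ and
$\im z>0$,
\[
\int \frac{p(x)k_E(x,z)}{|E(x)|^2}\,dx=\frac1{2\pi i}\int
\Big[\frac{E(z)}{E(x)}-\frac{E^*(z)}{E^*(x)}\Big]\frac{p(x)\,dx}{x-z}=p(z).
\]
Here we close the contour upwards for the first term and downwards for
the second. So $k_E$ is the reproducing kernel, which gives (a).

(b) Write $\varphi(z)=\mathbf r+i\mathbf m$ with real vectors
$\mathbf r,\mathbf m$. By (\ref{CD}),
\be\label{rm}
\mathbf r\wedge\mathbf m=\pi\,\im z\;k(z,\bar z)>0 .
\ee
The polynomial $E=\varphi_1-i\varphi_2$ has degree $N$ and satisfies
$|E(z)|^2-|E^*(z)|^2=4\,\mathbf r\wedge\mathbf m>0$. It has no real
zeros, because $k(x,x)>0$. Also $k_E=k$. By the proof of (a), $dw$ and
$|\varphi|^{-2}dx$ define the same inner product on polynomials of degree
less than $N$. For each of the two weights, compress multiplication by
$(x-z)^{-1}$ to this space. Both compressions have norm at most
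$1/\im z$, and both send $p$ to $p/(x-z)$ when $p(z)=0$. Their difference
therefore has rank at most one and norm at most $2/\im z$. Its trace is
the integral in (b).

(c) The determinant does not depend on the frame. By (\ref{rm}) we can
choose one in which $\varphi(z)=\lambda(1,i)^T$, with
$\lambda^2=\pi\im z\,k(z,\bar z)$. Then
$|k(x,z)|^2=\lambda^2|\varphi(x)|^2/(\pi^2|x-z|^2)$. The identity
$\int|k(x,z)|^2dw=k(z,\bar z)$ now says that the matrix in (c) has trace
$2$. It is positive semidefinite, so its determinant is at most $1$.
\done

\subsection{Consequences of a smooth density}

Assume (\ref{hyp}). A M\"obius map changes the Vandermonde factor in
(\ref{jpd}) only by one-body factors, and the new weight again satisfies
the moment condition. We apply $x\mapsto(x-a)/(b-x)$. The window becomes
the half-line $x=e^s$ and its complement becomes $x=-e^t$. Let $H(s)\,ds$
and $H_-(dt)$ be the matrix measure $2\varphi\varphi^Tdw/|x|$ on these
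two half-lines.

For symmetric $2\times2$ matrices put
$\langle A,B\rangle=(A_{11}B_{22}+A_{22}B_{11}-2A_{12}B_{12})/2$. This
form does not depend on the frame, and $\langle A,A\rangle=\det A$. For
positive semidefinite matrices, the arithmetic--geometric mean inequality
gives
\be\label{mink}
\langle A,B\rangle\ge\sqrt{\det A\,\det B},\qquad
\sqrt{\det A}=\inf_{S\in SL_2(\mathbb R)}\tfrac12\operatorname{tr}SAS^T .
\ee
By (\ref{CD}), for two points of the window,
\be\label{Y}
k^2\,dw\,dw=\langle H(s),H(t)\rangle\,Y(t-s)\,ds\,dt,\qquad
Y(r)=\frac1{8\pi^2\sinh^2(r/2)} .
\ee
In the same way, (\ref{var}) becomes
\be\label{nu}
\Var n[a,b]=\int\nu(s)\,ds,\qquad
\nu(s)=\frac{\langle H(s),A(s)\rangle}{2\pi^2},\qquad
A(s)=\int\frac{H_-(dt)}{4\cosh^2[(s-t)/2]},
\ee
with $0\le\nu\le\rho_N$. We also need the Poisson kernel of a strip,
\[
P_y(r)=\frac{\sin y}{2\pi(\cosh r-\cos y)},\qquad
\int P_y(r)\,dr=1-\frac y\pi .
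\]
For $0<y\le1$, direct differentiation gives
\be\label{Pd}
|P_y'|\le CP_y/y,\qquad|P_y''|\le CP_y/y^2,\qquad
|\partial\ln P_y/\partial\ln y|\le2 .
\ee
Moreover, $P_y(r)$ is comparable to $y/(r^2+y^2)$ for $|r|\le1$ and to
$ye^{-|r|}$ for $|r|\ge1$. With $\epsilon(y)=y\ln(e/y)$, it follows that
\be\label{mass}
\int_{-1}^1P_y(r)e^{-3|r|}dr\ge\max\{c,\,1-C\epsilon(y)\}.
\ee

The matrix $H(s)$ has rank one. We now show that its average over many
level spacings has determinant at least about $1$. Fix a smooth even
probability density $\kappa$ supported in $[-1,1]$, and let
$\kappa_h(r)=\kappa(r/h)/h$.

\begin{lemma}\label{L2}
Assume (\ref{hyp}), and let $\bar H=\kappa_h*H$ with $0<h\le1$. For every
$s$,
\[
\sqrt{\det\bar H(s)}\ge d(s):=
\max\Big\{0,\;1-\eta^2-\frac C{h\rho(s)}\Big\}.
\]
\end{lemma}

\pf Fix a frame. Let $\tau(s)=xk(x,x)/|\varphi(x)|^2$, with $x=e^s$, be
the level density in $s$ of the weight $|\varphi|^{-2}dx$. Then
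\be\label{amgm}
\tfrac12\operatorname{tr}H=\frac{\rho_N}\tau
\ge2\sqrt{\frac{\rho_N}\rho}-\frac\tau\rho
=1-\Big(\sqrt{\frac{\rho_N}\rho}-1\Big)^2+\frac{\rho_N-\tau}\rho
\ge1-\eta^2+\frac{\rho_N-\tau}\rho .
\ee
To control the last term, let $Q(s+iy)$ be $z$ times the integral in
Lemma~\ref{L1}(b), at $z=e^{s+iy}$. This function is analytic for
$0<y<\pi$, and $|Q|\le2/\sin y$. The imaginary part of $z/(x-z)$ is
$\pi P_y(s-t)$ at $x=e^t$ and $-\pi P_{\pi-y}(s-t)$ at $x=-e^t$. Hence
$\pi^{-1}\im Q\to\rho_N-\tau$ weakly as $y\to0$.

For real $\psi\in C_c^2$ put $\Phi(y)=\int\psi(s)Q(s+iy)\,ds$.
Integration by parts gives
$|\Phi^{(j)}(y)|\le2\|\psi^{(j)}\|_1/\sin y$ for $j\le2$. Taylor's
formula $\Phi(0+)=\Phi(h)-h\Phi'(h)+\int_0^hy\Phi''(y)\,dy$ then yields
\[
\Big|\int\psi\,(\rho_N-\tau)\Big|\le
C\big(h^{-1}\|\psi\|_1+\|\psi'\|_1+h\|\psi''\|_1\big).
\]
For $\psi=\kappa_h(s-\cdot)/\rho$, the right side is at most
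$C/(h\rho(s))$ by (\ref{hyp}). So (\ref{amgm}) gives
$\frac12\operatorname{tr}\bar H(s)\ge d(s)$ in every frame, and we
conclude by (\ref{mink}). \done

By (\ref{mink}) and Lemma~\ref{L2}, the excess correlation
\be\label{X}
X(s,t)=\langle\bar H(s),\bar H(t)\rangle-d(s)d(t)
\ee
is nonnegative. Lemma~\ref{L1}(c) caps a determinant at $1$, and by
Lemma~\ref{L2} the window alone nearly reaches the cap. What remains must
cover both $X$ and the correlations with the outside.

\begin{lemma}\label{L3}
Assume (\ref{hyp}). Let $\max\{\eta,\rho(s_0)^{-1/(\Lambda+2)}\}\le y\le1$
and $h=y^2$. Then
\be\label{key}
2\pi^2\!\int P_y(s-s_0)e^{-|s-s_0|}\nu(s)\,ds
+\frac\pi{2y}\iint P_y(s-s_0)P_y(t-s_0)X(s,t)\,ds\,dt\le1+Cy .
\ee
\end{lemma}

\pf All convolutions are evaluated at $s_0$. Put $M_+=P_y*H$ and
$M_-=P_{\pi-y}*H_-$. Lemma~\ref{L1}(c) at $z=e^{s_0+iy}$ says that
$\det(M_++M_-)\le1$. Therefore
\be\label{budget}
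\det M_++2\langle M_+,M_-\rangle\le1 .
\ee
Since $\kappa$ is even, (\ref{Pd}) gives
$P_y*\kappa_h\le(1+Ch^2/y^2)P_y$. Thus $P_y*\bar H\le(1+Cy^2)M_+$ as
matrices. Taking determinants and using $\det M_+\le1$, we get
\be\label{detM}
\det M_+\ge(P_y*d)^2+\iint P_yP_yX-Cy^2 .
\ee
We have $\rho(s_0+r)\ge y^{-\Lambda-2}e^{-\Lambda|r|}$ and $\Lambda\ge2$,
so
\[
1-d(s_0+r)\le y^2+C\min\{1,y^2e^{2|r|}\}.
\]
The integral of the right side against $P_y(r)$ is at most
$Cy^2+Cy\int_1^\infty\min\{e^{-r},y^2e^{r}\}\,dr\le Cy^2$. Hence
$P_y*d\ge1-y/\pi-Cy^2$ and $(P_y*d)^2\ge1-2y/\pi-Cy^2$. Now
(\ref{budget}) and (\ref{detM}) give
\[
2\langle M_+,M_-\rangle+\iint P_yP_yX\le\frac{2y}\pi+Cy^2 .
\]
Finally, $P_{\pi-y}(r)\ge(\sin y/\pi)/[4\cosh^2(r/2)]$. So for every $s$,
\[
M_-\ge\frac{\sin y}\pi A(s_0)\ge\frac{\sin y}\pi e^{-|s-s_0|}A(s).
\]
Insert this into
$\langle M_+,M_-\rangle=\int P_y(s-s_0)\langle H(s),M_-\rangle\,ds$ and
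divide by $2\sin y/\pi$. \done

\subsection{Explicit kernels}

Let $|\mu|<1$ and $\gamma>0$. Let $\beta$ be the probability measure on
$[0,1]$ with density proportional to $t^\mu(1-t)^{-\mu}$, and define
$t_j$ by $\beta[0,t_j]=j/N$. In the scaled variable, take the potential
\be\label{VN}
V_N(u)=\sum_{j=1}^N\ln\Big[(1-t_j+t_ju)^2+
\frac{\pi^2(u-1)^2}{\gamma^2N^2}\Big],\qquad u\in\mathbb R .
\ee
Then $e^{-V_N}=|E|^{-2}$ with
$E=\prod_j[1-t_j+t_ju-i\pi(u-1)/(\gamma N)]$. The zeros
$1-1/(t_j-i\pi/\gamma N)$ lie in the lower half-plane, so
Lemma~\ref{L1}(a) applies. For $u>0$ the phase is
\[
\theta_N(u)=\sum_j\arctan\frac{\pi(u-1)}{\gamma N(1-t_j+t_ju)}
\;\longrightarrow\;\frac\pi\gamma\int\frac{(u-1)\,d\beta(t)}{1-t+tu}
=\frac\pi\gamma\,\frac{1-u^{-\mu}}\mu .
\]
The last step is Euler's integral for ${}_2F_1(1,1+\mu;2;1-u)$. The
convergence is locally uniform on $(0,\infty)$, with all derivatives.
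Hence
\be\label{Kmu}
K_N(u,v)\longrightarrow
\frac{\sin[\pi(v^{-\mu}-u^{-\mu})/(\gamma\mu)]}{\pi(u-v)},\qquad u,v>0,
\ee
and (\ref{pl}) holds. At $\mu=0$ the limiting phase is
$(\pi/\gamma)\ln u$, and the limiting kernel is exactly (\ref{MIk}), for
every $\gamma$. A kernel of the form (\ref{Kmu}) is used as a
semiclassical approximation in \cite{CM}. Exact $\sin/\sinh$ limits also
occur for the discrete ensembles of \cite{BO}.

\section{Results and discussion}

Integrating Lemma~\ref{L3} gives a bound at finite $N$ that involves only
the density in the window.

\begin{theorem}\label{T1}
Let an ensemble (\ref{jpd}) satisfy (\ref{hyp}) on $[a,b]$, and put
$y(s)=\max\{\eta,\rho(s)^{-1/(\Lambda+2)}\}$. Then
\be\label{main}
\Var n[a,b]\le\frac1{2\pi^2}\int_{\rho\ge1}
\big[1+C\epsilon(y(s))\big]ds+2\int_{\rho<1}\rho\,ds .
\ee
\end{theorem}

\pf Drop the term with $X$ in (\ref{key}) and take $y=y(s_0)$. Multiply
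by $1+C_1\epsilon(y(s_0))$ and integrate over $\{\rho(s_0)\ge1\}$. The
right side is at most $\int_{\rho\ge1}(1+C\epsilon)$.

Suppose that $\rho(s)\ge e^\Lambda$. Then every $s_0$ with $|s-s_0|\le1$
is included, and $|\ln y(s_0)-\ln y(s)|\le|s-s_0|$. For these $s_0$ we
have $\epsilon(y(s_0))\ge\epsilon(y(s))/e$, and
$P_{y(s_0)}\ge e^{-2|s-s_0|}P_{y(s)}$ by (\ref{Pd}). By (\ref{mass}), the
coefficient of $2\pi^2\nu(s)$ on the left is at least
\[
\big[1+C_1\epsilon(y(s))/e\big]\max\{c,1-C\epsilon(y(s))\},
\]
which is at least $1$ if $C_1$ is large enough.

Where $\rho<e^\Lambda$ we use $\nu\le\rho_N\le2\rho$. On
$\{1\le\rho<e^\Lambda\}$ we have $y\ge1/e$, so this part is absorbed in
the term $C\epsilon$. \done

For a power law the integrals can be evaluated, and the potentials
(\ref{VN}) show that the result is sharp. Put
$\epsilon_\gamma=\gamma^{1/4}\ln(1/\gamma)$ and
\[
\mathcal R=C_\mu\quad\text{if }\mu\ne0,\qquad\qquad
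\mathcal R=C+C\epsilon_\gamma\ell\quad\text{if }\mu=0 .
\]

\begin{theorem}\label{T2}
Let $\mu\in\mathbb R$ and $\gamma>0$, with $\gamma\le1/2$ if $\mu=0$.

(i) Every sequence of ensembles with the power law $(\mu,\gamma)$
satisfies, on every admissible window,
\[
\limsup_{N}\Var n[a,b]\le\mathcal D(a,b)+\mathcal R .
\]
If $\mu\ne0$, then also $\limsup_N\Var n[a,b]\le C_\mu\ln(2+L)$ on every
window, so that $\chi=0$.

(ii) For $|\mu|<1$ the potentials (\ref{VN}) have the power law
$(\mu,\gamma)$ and satisfy
$\liminf_N\Var n[a,b]\ge\mathcal D(a,b)-\mathcal R$ on every admissible
window.

In particular, the supremum of $\chi$ over all sequences with the power
law $(0,\gamma)$ is
\be\label{chi}
\chi_{\max}(\gamma)=\frac\gamma{2\pi^2}
\Big[1+O\Big(\gamma^{1/4}\ln\frac1\gamma\Big)\Big].
\ee
\end{theorem}

\pf (i) Apply Theorem~\ref{T1} with (\ref{rho}) and let $\eta\to0$. On an
admissible window the set $\{\rho\ge1\}$ has length at most $|J|+C_\mu$,
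which gives the term $\mathcal D$ by (\ref{J}). The remaining integrands
are bounded by $C_\mu\min\{\tilde\rho,\tilde\rho^{-c}\}$. They contribute
at most $C_\mu$ on each piece where $\ln\tilde\rho$ has nonzero slope.

This leaves the piece $[-\ell,0]$ when $\mu=0$. It contributes $O(1)$ if
$\ell<1$. If $\ell\ge1$, then $\rho\ge1/(8\gamma)$ there and $\Lambda=2$,
so it contributes at most $C\epsilon_\gamma\ell$.

For $\mu\ne0$ and an arbitrary window, $\max\tilde\rho\le C_\mu L$ and all
three slopes are nonzero. So $\{\rho\ge1\}$ has length at most
$C_\mu\ln(2+L)$, and the remaining terms are bounded as before.

(ii) The form $du\,dv/(u-v)^2$ is M\"obius invariant. So
Lemma~\ref{L1}(a) gives
\[
2\pi^2\nu(s)=1-\operatorname{Re}\big[e^{2i\theta_N}g(s)\big],\qquad
g(s)=\int\frac{e^{-2i\theta_N(v(t))}\,dt}{4\cosh^2[(s-t)/2]},
\]
where $v(t)$ runs over the complement of the window. Here
$|g|,|g'|\le1$. Also $d\theta_N/ds=\pi\rho_N\to\pi\rho$ in $C^1(J)$. One
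integration by parts gives
\[
\limsup_N\Big|\int_Je^{2i\theta_N}g\,ds\Big|
\le C_\mu\Big(1+\int_J\frac{ds}{\tilde\rho}\Big).
\]
This is at most $C_\mu$ for $\mu\ne0$ and at most $C(1+\gamma\ell)$ for
$\mu=0$. Since $\nu\ge0$, (ii) follows from (\ref{nu}) and (\ref{J}).

For $\mu=0$ we have $L=\ell/\gamma$, long windows are admissible, and
$\mathcal D/\ell\to1/2\pi^2$ as $\ell\to\infty$. This gives (\ref{chi}).
\done

The term with $X$, which we dropped, describes the ensembles that come
close to (\ref{chi}). In the variable $r=\ln(v/u)$, the square of the
critical kernel is $2\sin^2(\pi r/\gamma)\,Y(r)$. Its local average is
the function $Y$ of (\ref{Y}).

\begin{theorem}\label{T3}
Let $0\le f\le1$ be Lipschitz, with compact support in
$\mathbb R\setminus\{0\}$, and let $\gamma$ be sufficiently small,
depending on $f$. For a sequence with the power law $(0,\gamma)$ put
\[
\Delta=\iint_{[a,b]^2}f\Big(\ln\frac vu\Big)K_N(u,v)^2\,du\,dv
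-\ell\int f(r)Y(r)\,dr .
\]
Then for each window and all sufficiently large $N$,
\be\label{stab}
-\mathcal E\le\Delta\le\frac\ell{2\pi^2}-\Var n[a,b]+\mathcal E,\qquad
\mathcal E=C_f\epsilon_\gamma\ell+C_{f,\gamma}.
\ee
\end{theorem}

\pf Take $y=(8\gamma)^{1/4}$, $h=y^2$ and $R=1+\ln(2/h)$. We may assume
$\ell>2R+2$, since otherwise every term is $O_{f,\gamma}(1)$. For large
$N$, Lemma~\ref{L3} applies at every $s_0\in[-\ell,0]$, and
$d\ge1-Cy^2$ on this interval.

Let $G=[-\ell+R,-R]$, and let $G'$ be $G$ shortened by $1$ at each end.
We have $\ln(u/b)=s+\ln(1+e^{-\ell-s})-\ln(1+e^s)$, so
$|\ln(u/b)-s|\le h/2$ on $G$. The mean number of levels with $s\notin G'$
is $O_\gamma(1)$. By (\ref{var}), these levels contribute $O_\gamma(1)$
to the variance and to the double integral $I_f$ in $\Delta$.

Let $F_+(r)$ and $F_-(r)$ be the supremum and infimum of $f(r')Y(r'')$
over $|r'-r|,|r''-r|\le3h$, where the product is read as zero if
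$f(r')=0$. Both vanish outside a fixed compact set $B$ that does not
contain $0$. They satisfy $F_+\le(1+C_fh)Y$ and
$\int F_\pm=\int fY+O_f(h)$. By (\ref{Y}) and the positivity of
$\langle H(s),H(t)\rangle$,
\[
\iint_{G'\times G'}F_-(t-s)\langle\bar H(s),\bar H(t)\rangle
\le I_f\le
\iint_{G\times G}F_+(t-s)\langle\bar H(s),\bar H(t)\rangle+O_\gamma(1).
\]
With $X\ge0$ and $d\ge1-Cy^2$, the left inequality gives the lower bound
in (\ref{stab}). With $d\le1$, the right one gives
\be\label{Dup}
\Delta\le(1+C_fh)\,\Xi+C_fh\ell+O_\gamma(1),\qquad
\Xi=\iint_{s,t\in G,\;t-s\in B}Y(t-s)X(s,t)\,ds\,dt .
\ee

Now integrate (\ref{key}) over $s_0\in[-\ell,0]$. Away from $r=0$ we have
$|P_y'|\le C_fP_y$ and $P_y(r)=2\pi yY(r)[1+O_f(y^2)]$. For $s,t\in G$
with $t-s\in B$, keep only those $s_0$ that lie in two disjoint
neighborhoods of $s$ and $t$, of a fixed radius depending on $B$. As in
(\ref{mass}), this gives
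\[
\int P_y(s-s_0)P_y(t-s_0)\,ds_0\ge4\pi y\,Y(t-s)\,[1-C_f\epsilon(y)].
\]
Using (\ref{mass}) for the term with $\nu$, we obtain
\[
[1-C_f\epsilon(y)]\Big(\int_G\nu+\Xi\Big)\le(1+Cy)\frac\ell{2\pi^2}.
\]
Together with (\ref{Dup}), this is the upper bound in (\ref{stab}). \done

The left inequality in (\ref{stab}) says that, to leading order, the
critical kernel has the weakest averaged two-level correlations that the
density $1/(\gamma u)$ allows. The right one says that any excess
correlation lowers the variance by at least the same amount. So if
$\Var n[a,b]/\ell\to1/2\pi^2$ as $N\to\infty$, $\ell\to\infty$ and
$\gamma\to0$, in this order, then $\Delta/\ell\to0$. In other words, the
$1/\sinh^2$ decay of (\ref{crit}) is forced.

One might expect (\ref{chi}) to follow from the coarse-grained density
alone. It does not, and the polynomials used in \cite{MI} provide a
counterexample.

\begin{proposition}
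For $0<\gamma\le2\pi$ and $\alpha>0$ there are discrete weights,
independent of $N$ when $\gamma=2\pi$, with the following property. On
every window in the CB scaling, for all large $N$, the count $n[a,b]$ has
mean $\ell/\gamma+O_\gamma(1)$ and variance $c_0\,\ell/2\pi^2+O(1)$, where
$c_0=1.144\ldots$
\end{proposition}

\pf First let $\gamma=2\pi$ and $q=e^{-2\pi}$. With $x=\sinh\xi$, the
weight of \cite{MI} is proportional to $e^{-\xi^2/\pi}\cosh\xi\,d\xi$.
Replace it by masses $w_j\propto e^{-\xi_j^2/\pi}\cosh\xi_j$ at the points
$x_j=\sinh\xi_j$, where $\xi_j=\pi(j+\frac12)$ and $j\in\mathbb Z$.
Normalize both measures to total mass one.

The two measures have the same moments. The odd moments vanish. The even
ones are combinations of the sums, or integrals, of
$e^{m\xi-\xi^2/\pi}=e^{\pi m^2/4}e^{-(\xi-\pi m/2)^2/\pi}$ with $m$ odd,
and $\xi_j-\pi m/2$ runs over $\pi\mathbb Z$. So the $p_n$ are still the
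orthonormal $q^{-1}$-Hermite polynomials. Ismail and Masson \cite{IM}
proved that, for $|r|<q^{-1/2}$,
\[
\sum_{n\ge0}r^np_n(\sinh\xi)p_n(\sinh\xi')=
\frac{(-qre^{\xi+\xi'},-qre^{-\xi-\xi'},qre^{\xi-\xi'},
qre^{\xi'-\xi};q)_\infty}{(qr^2;q)_\infty}.
\]
Put $\vartheta_\pm(\xi)=\sum_n(\pm1)^ne^{-(\xi-(2n+1)\pi)^2/4\pi}$. At
$r=1$, Jacobi's triple product gives the $N=\infty$ kernel, including the
factor $\sqrt{w_iw_j}$, as
\[
K_{ij}=\frac{\vartheta_+(\xi_i+\xi_j)\,\vartheta_-(\xi_i-\xi_j)}
{2\,\vartheta_+(\pi)\,\vartheta_-'(0)}\;
\frac{\sqrt{\cosh\xi_i\cosh\xi_j}}{x_i-x_j},\qquad K_{jj}=\frac12 .
\]
On the diagonal, the sum at $r=q^{-1/4}$ is at most $C(1+x_j^2)$ times
the sum at $r=1$. Hence
$w_j\sum_{n\ge N}p_n(x_j)^2\le Cq^{N/4}(1+x_j^2)$. By the Cauchy--Schwarz
inequality, the finite-$N$ kernel is $K_{ij}+o(1)$ in a CB window.

The function $\vartheta_+$ is $2\pi$-periodic, while $\vartheta_-$ is odd
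and $2\pi$-antiperiodic. In terms of the theta constants of nome
$e^{-\pi}$, we have $\vartheta_+(0)=\theta_2$,
$\vartheta_+(\pi)=\theta_3$, $\vartheta_-(\pi)=\theta_4$ and
$\vartheta_-'(0)=\theta_2\theta_3\theta_4/2$. Thus $K_{ij}=0$ if $m=|i-j|$
is even and nonzero, and $|K_{ij}|\to1/[2\theta_3^2\sinh(\pi m/2)]$ as
$i,j\to\infty$ if $m$ is odd. The window contains $\ell/\pi+O(1)$ sites.
Up to a bounded total error, each contributes $1/2$ to the mean and
\[
\frac14-\frac1{2\theta_3^4}\sum_{m=1,3,\dots}\frac1{\sinh^2(\pi m/2)}
=0.1821\ldots
\]
to the variance. This gives $c_0=2\pi\times0.1821\ldots=1.144\ldots$

For $\gamma<2\pi$ we add frozen levels. Choose points $z_1,\dots,z_m$ off
the lattice, with $\ln z_i=i/(1/\gamma-1/2\pi)+O(1)$, extending up to
$N^{2\alpha}$. Then $m=O_\gamma(\ln N)$. Use the weight
$\prod_i(x-z_i)^{-2}dw+T\sum_i\delta_{z_i}$. As $T\to\infty$, the law
(\ref{jpd}) converges in total variation to that of one level at each
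$z_i$ together with the $(N-m)$-level ensemble of $dw$. Choose $T$ so that
the distance is below $N^{-3}$. The frozen levels raise the mean to
$\ell/\gamma+O_\gamma(1)$ and leave the variance unchanged up to $o(1)$.
\done

The lattice kernel in this proof is of the elliptic type studied by
Cuenca, Gorin and Olshanski \cite{CGO}. The example shows that the
constant in (\ref{chi}) depends on the density being smooth on the scale
of the level spacing.

Several questions remain. Equation (\ref{chi}) is sharp only to leading
order for small $\gamma$, which is the regime of \cite{MI}. We have not
determined $\chi_{\max}(\gamma)$ at fixed $\gamma$, and we do not expect
the exponent $1/4$ to be optimal. The potentials (\ref{VN}) give a
limiting kernel for every density exponent $1+\mu$ strictly between $0$
and $2$, but they depend on $N$ and are not even. We make no existence
claim for fixed or even potentials. The upper bounds need neither
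restriction: among unitary ensembles of the form (\ref{jpd}) with a power
law density (\ref{pl}), only the exponent $1$ allows a nonzero level
compressibility.

\end{document}
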